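# The Exact Identifiability Limit of Phase Locked Matrix Factorization With Nonnegative Amplitudes and a Slow Oscillation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase locked matrix factorization (PLMF) models the signals of $P$ sensors as a real mixture of $N$ sources with a common oscillation, constant phase lags, and nonnegative amplitudes. Its known identifiability theory requires $N\le P$. We determine how far that theory extends when the oscillation moves by less than a quarter cycle per sample. The largest $N$ for which a noiseless factorization can be unique is $P$ for $2\le P\le4$, and $P+1$ for $P\ge5$. We characterize all mixing matrices and lags that admit a unique factorization, through a rule on the signs of a null vector, and show that every record with sufficiently rich amplitudes identifies them. For lags distinct modulo $\pi$ and a $P\times(P+1)$ matrix whose columns are independent with symmetric densities, the probability that the rule holds is given by a Fibonacci formula and tends to one exponentially fast. Finite rich records then give an error at most linear in the noise, for small noise. In contrast, for generic mixtures with $N\ge P+2$, every set of lags distinct modulo $\pi$ fits the data exactly.**

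***Index Terms*—Identifiability, matrix factorization, nonnegativity, phase-locking, synchrony, underdetermined source separation.**

## I. Introduction

A blind source separation method receives $P$ linear mixtures of $N$ unknown signals and must return the signals. A product of two unknown matrices can be refactored in infinitely many ways, so every method rests on a model that removes this freedom. Independent component analysis uses statistical independence [1], and nonnegative matrix factorization (NMF) uses signs [2]. For each model, a basic question is how many sources it can identify with a given number of sensors.

We study this question for sources that oscillate with constant phase lags. Their separation, motivated by brain recordings, was addressed in [3] and [4]. Almeida, Vigário, and Bioucas-Dias [5] developed the two-stage PLMF algorithm and gave an identifiability theorem for factorizations with nonnegative amplitudes [5, Th. 4]. That theorem assumes a mixing matrix of full column rank, and hence $N\le P$. Its proof uses nonnegativity only to settle signs.

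Tensor methods do not lift this restriction. Once the common oscillation is removed, the real and imaginary parts of the data form a $P\times2\times T$ array with $N$ rank-one terms. Kruskal's condition [6] then requires $N\le P$. The stronger generic bound of [7, Cor. 1.7] requires every dimension to be at least three. Indeed, decompositions of two-slice arrays are governed by a matrix pencil (see, e.g., [8]), which leaves a continuum of solutions when $N>P$.

Uniqueness under sign constraints has been studied through semialgebraic geometry [9], rigidity theory [10], and, recently, scattering conditions that go beyond Kruskal-type criteria [11]. These works constrain all factors, whereas in PLMF only the amplitudes are nonnegative. For unstructured matrices, one nonnegative factor does not give uniqueness [12]. To our knowledge, it was not known whether the constraints of PLMF can identify more sources than sensors.

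In this paper, we answer this question for oscillations that move by less than a quarter cycle per sample, a condition on which the algorithm of [5] already relies. One extra source can be identified, but only with at least five sensors. Two extra sources can never be identified. Whether the extra source is identifiable depends only on the cyclic order of the lags and on the signs of the null vector of the mixing matrix.

Our proofs use several earlier ideas. The view of a factorization as a pair of nested cones comes from NMF [2], [10]. Opening a cone toward a half-space is the source of nonuniqueness in semi-NMF [12]; here it must be done while every generator remains a phase-shifted real vector. Our parity argument is in the spirit of Gale's evenness condition [13]. Recovering the oscillation is a form of blind phase calibration [14], and quadrics obstruct it as they do in two-view reconstruction [15].

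Section II sets up the model, and Section III states the results. Section IV gives examples, Section V discusses the assumptions, and Section VI concludes. The proofs are in the Appendices.

## II. Background

### A. Model

Let $N\ge2$. The measurements are

$$\mathbf y(t)=f_t\,\mathbf M\mathbf D_{\mathbf z}\,\mathbf a(t),\qquad t=1,\dots,T \tag{1}$$

or $\mathbf Y=\mathbf M\mathbf D_{\mathbf z}\mathbf A\mathbf D_{\mathbf f}$, where $\mathbf D_{\mathbf z}=\mathrm{diag}(\mathbf z)$. We allow $T=\infty$. The mixing matrix $\mathbf M\in\mathbb R^{P\times N}$ has columns $\mathbf m_k$, the numbers $z_k=e^{\mathrm i\theta_k}$ carry the lags, and the common oscillation has $|f_t|=1$. We write $\mathbf H=\mathbf M\mathbf D_{\mathbf z}$, with columns $\mathbf h_k=z_k\mathbf m_k$.

A factorization $(\mathbf M,\mathbf z,\mathbf A,\mathbf f)$ is *admissible* if $\mathbf A$ is real and nonnegative and $\mathbf f$ is *slow*, meaning that

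$$\mathrm{Re}(f_{t+1}\bar f_t)>0\quad\text{for all }t. \tag{2}$$

Every oscillation that passes the sign-jump test of [5, eq. (11)] has $|f_{t+1}-f_t|\le1$, and is therefore slow.

Throughout, *distinct* phases are phases that differ modulo $\pi$. For $N>P$, we say that $\mathbf M$ is in *general position* if any $P$ of its columns are linearly independent.

### B. Indeterminacies

Two factorizations are *equivalent* if, after a permutation of the sources,

$$f'_t=e^{\mathrm i\gamma}f_t,\qquad \mathbf h'_k=\rho_ke^{-\mathrm i\gamma}\mathbf h_k,\qquad a'_k(t)=a_k(t)/\rho_k$$

for some real $\gamma$ and some $\rho_k>0$. This covers permutation, scaling, rotation, and the replacement of $(\mathbf m_k,z_k)$ by $(-\mathbf m_k,-z_k)$. An admissible factorization is *unique* if every admissible factorization of the same data with $N$ sources is equivalent to it.

### C. Rich Amplitudes

Uniqueness needs enough variety in the amplitudes.¹ We call $\mathbf A$ *rich* if the following hold.

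- R1) No $\mathbf a(t)$ is zero.
- R2) No nonzero quadratic form vanishes at all the $\mathbf a(t)$.
- R3) The closed convex cone generated by the $\mathbf a(t)$ is the orthant $\mathbb R^N_+$.

For finite $T$, R3 says that each source is active alone at some instant, which is the separability condition of [2].

For $T=\infty$, no amplitude needs to vanish. Suppose that the $a_k(t)$ are independent and identically distributed (i.i.d.), with a density whose support contains zero, such as the exponential density. Then R1 and R2 hold almost surely, because quadrics have measure zero. So does R3, because the sample directions come arbitrarily close to every axis.

Richness will be assumed only of the true amplitudes, never of a competing factorization.

¹ Full row rank of $\mathbf A$, as assumed in [5, Th. 4], is not enough even for $N\le P$. If $\mathbf A=\mathbf I$, a small change of $z_t$ can be absorbed by $f_t$. We therefore include the case $N\le P$ in our proof.

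### D. Sign Word

Suppose that the phases are distinct and that $\ker\mathbf M$ is spanned by one vector $\mathbf n\neq\mathbf 0$. By changing signs of pairs $(\mathbf m_k,z_k)$, take all $\theta_k\in[0,\pi)$. Number the sources so that the support of $\mathbf n$ is $J=\{1,\dots,L\}$ and $\theta_1<\dots<\theta_L$. Define

$$\omega_k=\mathbb 1[n_kn_{k+1}<0]\quad(k<L),\qquad \omega_L=\mathbb 1[n_Ln_1>0]. \tag{3}$$

The *sign word* is the cyclic word $\omega_1\cdots\omega_L$. It records the sign changes of $n_1,\dots,n_L,-n_1$, so it has an odd number of ones. A common rotation of the phases only shifts it cyclically.

A *run* is a maximal block of cyclically consecutive ones. The word is *balanced* if no run contains more than half of all the ones. Since their number is odd, a balanced word has at least three runs, and hence $L\ge6$.

## III. Identifiability

### A. Characterization

*Theorem 1 (Exact condition for identifiability):* For any $\mathbf M$ and $\mathbf z$, the following are equivalent.

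1) Some admissible factorization $(\mathbf M,\mathbf z,\mathbf A,\mathbf f)$ is unique.
2) Every admissible factorization $(\mathbf M,\mathbf z,\mathbf A,\mathbf f)$ with rich $\mathbf A$ is unique.
3) The phases are distinct, and either $\ker\mathbf M=\{\mathbf 0\}$, or $\dim\ker\mathbf M=1$ and the sign word is balanced.

If 3) fails, then for every admissible $\mathbf A$ and $\mathbf f$ there is an inequivalent admissible factorization with the same $\mathbf f$.

*Proof:* See Appendix A. ■

We call $(\mathbf M,\mathbf z)$ *identifiable* when these conditions hold.

*Corollary 1:* The largest $N$ for which an identifiable pair exists is $P$ for $2\le P\le4$, and $P+1$ for $P\ge5$.

*Proof:* The value $N=P$ is attained by any invertible $\mathbf M$ with distinct phases. If $N\ge P+2$, the kernel has dimension at least two. If $N=P+1\le5$, no word is balanced. If $N=P+1\ge6$, choose $\mathbf n$ whose word is $010101$ followed by zeros, and choose $\mathbf M$ with kernel $\mathbb R\mathbf n$. ■

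The geometry behind the theorem is as follows. The combinations of sources that look like a single source with phase $\theta$ form the subspace

$$E(\theta)=\{\mathbf x\in\mathbb R^N:\mathbf H\mathbf x\in e^{\mathrm i\theta}\mathbb R^P\}=\{\mathbf x:(x_k\sin(\theta_k-\theta))_k\in\ker\mathbf M\}. \tag{4}$$

Let $\mathbf B$ be invertible, with columns $\mathbf b_j\in E(\theta'_j)$, and suppose that $\mathbf W=\mathbf B^{-1}$ is nonnegative. Then $\mathbf H\mathbf B=\mathbf M'\mathbf D_{\mathbf z'}$ with $\mathbf M'$ real, and

$$(\mathbf M',\mathbf z',\mathbf W\mathbf A,\mathbf f) \tag{5}$$

is an admissible factorization of the same data. The condition $\mathbf W\ge0$ says that the cone generated by the $\mathbf b_j$ contains the orthant. With one extra source in general position, the $E(\theta)$ are lines that trace a curve. The word is balanced exactly when no larger cone has $N$ independent generators on that curve.

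### B. Two or More Extra Sources

Beyond $P+1$ sources, the data typically fail to constrain the lags at all.

*Theorem 2 (Arbitrary lags fit):* Let the phases be distinct and $\mathbf M\ne\mathbf 0$. Suppose that $\dim\ker\mathbf M\ge2$ and that no coordinate vanishes on all of $\ker\mathbf M$. These conditions on $\mathbf M$ hold if $N\ge P+2$ and $\mathbf M$ is in general position.

Let $\theta'_1,\dots,\theta'_N$ be any distinct phases, let $\boldsymbol\ell\in\mathbb R^N_+$, and let $\eta>0$. Then

$$\mathbf M\mathbf D_{\mathbf z}=\mathbf M'\mathbf D_{\mathbf z'}\mathbf W$$

for some real $\mathbf M'$ with nonzero columns and some invertible $\mathbf W$ with positive entries, all of whose rows are within $\eta$ of $\boldsymbol\ell^T$.

*Proof:* See Appendix B. ■

Thus, even with known $\mathbf f$, no noise, and infinitely many samples, any prescribed distinct lags give an exact fit. All $N$ fitted amplitudes can moreover be near copies of a single mixture $\boldsymbol\ell^T\mathbf a(t)$.

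### C. Random Mixing Matrices

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

*Theorem 3 (Probability of identifiability):* Let $N=P+1$, and fix distinct phases. Let the columns of $\mathbf M$ be independent, each with a density invariant under $\mathbf m\mapsto-\mathbf m$. Then $(\mathbf M,\mathbf z)$ is identifiable with probability

$$1-\frac{(P+1)F_P+\mathbb 1[P\text{ is even}]}{2^P}. \tag{6}$$

*Proof:* See Appendix C. ■

The probability of failure is $O(0.81^P)$. The theorem covers entries drawn independently and uniformly from $[-1,1]$, as in the simulations of [5].

### D. Stability

*Theorem 4 (Consistency and noise):* Let $N=P+1$, let $\mathbf M$ be in general position, and let $(\mathbf M,\mathbf z)$ be identifiable. Let $(\mathbf M,\mathbf z,\mathbf A,\mathbf f)$ be admissible, with rich $\mathbf A$ and output $\mathbf Y$.

1) Consider a sequence of admissible factorizations with $N$ sources and lengths $T_\nu\to T$, whose outputs satisfy $\mathbf y^\nu(t)\to\mathbf y(t)$ for every $t$. They are equivalent to factorizations for which $\mathbf M^\nu\to\mathbf M$, $\mathbf z^\nu\to\mathbf z$, and, for every $t$, $\mathbf a^\nu(t)\to\mathbf a(t)$ and $f^\nu_t\to f_t$.
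2) If $T$ is finite, there are $C,\eta>0$, depending on the true factorization, with the following property. Every admissible factorization with $N$ sources and $\|\mathbf Y'-\mathbf Y\|_F\le\eta$ is equivalent to one whose parameters are within $C\|\mathbf Y'-\mathbf Y\|_F$ of the true ones.

*Proof:* See Appendix D. ■

For the i.i.d. amplitudes of Section II-C, part 1) shows that exact fits to longer and longer records converge to the truth almost surely. For noisy data $\mathbf Y+\mathbf N$, any fit at least as good as the true factorization has $\|\mathbf Y'-\mathbf Y\|_F\le2\|\mathbf N\|_F$. Part 2) then bounds its error by $2C\|\mathbf N\|_F$ when the noise is small.

## IV. Examples

### A. Six Sources From Five Sensors

Take $\theta_k=(k-1)\pi/6$, $f_t=e^{\mathrm it/10}$, and

$$\mathbf M=\begin{bmatrix}1&0&0&0&0&-1\\0&1&0&0&0&-1\\0&0&1&0&0&1\\0&0&0&1&0&1\\0&0&0&0&1&-1\end{bmatrix}.$$

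Then $\mathbf n=(1,1,-1,-1,1,1)^T$, and the word $010101$ is balanced. Let the columns of $\mathbf A$ be the 21 vectors $\mathbf e_j$ and $\mathbf e_j+\mathbf e_k$, $j<k$, where the $\mathbf e_j$ are the standard basis vectors. These amplitudes are rich, so the factorization is unique. By Corollary 1, no example with $N>P$ has fewer sensors.

Now reverse the sign of the second column. The word becomes $100101$, in which one cyclic run holds two of the three ones. The singular values of $\mathbf M$ and the lags are unchanged, but no choice of amplitudes gives a unique factorization.

### B. Larger Arrays

Table I evaluates (6). Identifiability of the extra source is rare for small arrays and typical for large ones.

**TABLE I. Probability that $P+1$ sources are identifiable**

| $P$ | $\le4$ | 5 | 6 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|---|
| Probability | 0 | 1/16 | 7/64 | 0.258 | 0.744 | 0.983 | 0.99996 |

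## V. Discussion

We first examine the assumptions, taking $N=P+1$, distinct phases, and $\mathbf M$ in general position. For any distinct phases $\theta'_j$, Appendix A gives an invertible matrix $\mathbf Q$, defined in (8), whose inverse has its $j$th column in $E(\theta'_j)$.

Nonnegativity cannot be dropped, since otherwise $\mathbf W=\mathbf Q$ in (5) gives an exact fit for all such phases. The algorithm of [5] does not enforce $\mathbf A\ge0$, and would need to do so to benefit from Theorem 1.

Slowness cannot be dropped when $T$ is finite. If all $\theta'_j$ approach one value $\theta$, all rows of $\mathbf Q$ approach a single vector $\mathbf q(\theta)$. Its entries are nonzero multiples of the linearly independent functions $\sin^{P}(\theta-\theta_k)$. We can therefore choose $\theta$ with $\mathbf q(\theta)^T\mathbf a(t)\ne0$ for every nonzero sample. For $\theta'_j$ close to $\theta$, the entries of each $\mathbf Q\mathbf a(t)$ share one sign. Moving that sign into $f_t$ gives a nonnegative factorization with arbitrarily small lags.

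Richness is sufficient, and we do not claim that it is necessary. However, a finite record with strictly positive amplitudes is never unique here. A small change of the phases gives a matrix $\mathbf Q$ whose rows can be scaled to make it close to the identity, which preserves positivity.

Our negative results concern the constraints of Section II-A. They do not exclude recovery of more sources under further priors, such as independent amplitudes or a minimum-volume criterion. Our positive results concern exact and nearly exact fits. We do not prove that alternating minimization finds them, and we do not bound the constants of Theorem 4 in terms of $P$.

## VI. Conclusion

With nonnegative amplitudes and a slow common oscillation, PLMF can identify at most one more source than there are sensors, and doing so requires at least five sensors. For distinct lags and rich amplitudes, a sign rule decides exactly when it succeeds, and the rule holds for most large random mixing matrices of the kind in Theorem 3. With a second extra source in general position, all sets of distinct lags explain the data equally well.

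## Appendix A
## Proof of Theorem 1

A *form of degree $r$* is a homogeneous polynomial of degree $r$ in $(\cos\theta,\sin\theta)$. A form that vanishes at $\theta_0$ is divisible by $\sin(\theta_0-\theta)$. Hence a form of degree $r$ is determined by its values at $r+1$ distinct phases.

### A. Cones With Generators on the Curve

We use the setting of Section II-D, with $L\ge2$. For $k\in J$, put

$$p_k(\theta)=\prod_{l\in J\setminus\{k\}}\sin(\theta_l-\theta),\qquad v_k(\theta)=n_kp_k(\theta) \tag{7}$$

and put $v_k=0$ for $k\notin J$. The vector $\mathbf v(\theta)$ never vanishes, and $\mathbf v(\theta_k)$ is a multiple of $\mathbf e_k$ for $k\in J$. From (4), $E(\theta)=\mathbb R\mathbf v(\theta)$, except that $E(\theta_k)=\mathbb R\mathbf v(\theta_k)+\mathbb R\mathbf e_k$ for $k\notin J$.

For a list $\theta'_1,\dots,\theta'_L$, with repetitions allowed, define the $L\times L$ matrix

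$$Q_{jk}=\frac{\prod_{l\ne j}\sin(\theta'_l-\theta_k)}{n_kp_k(\theta_k)}. \tag{8}$$

Then

$$\sum_{k\in J}Q_{jk}v_k(\theta)=\prod_{l\ne j}\sin(\theta'_l-\theta) \tag{9}$$

because both sides are forms of degree $L-1$ that agree at $\theta_1,\dots,\theta_L$.

Call the list *feasible* if no row of $\mathbf Q$ has entries of both signs. If the $\theta'_j$ are distinct, (9) shows that $\mathbf Q[\mathbf v(\theta'_1)\cdots\mathbf v(\theta'_L)]$, computed in $\mathbb R^J$, is diagonal and invertible. In that case, the list is feasible exactly when suitable nonzero multiples of the $\mathbf v(\theta'_j)$ generate a cone containing $\mathbb R^J_+$.

*Lemma 1:* If the word is balanced, the only feasible list is $\theta_1,\dots,\theta_L$, up to order and modulo $\pi$. Otherwise, there is a feasible list of distinct phases, one of which can be varied over an open interval.

*Proof:* Adding $\pi$ to some $\theta'_l$ changes only the signs of whole rows. The same holds for replacing $(\theta_k,n_k)$ by $(\theta_k+\pi,-n_k)$, and a common rotation changes nothing. We may therefore work on the circle $\mathbb R/\pi\mathbb Z$, with any origin.

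Call the $\theta_k$ *nodes* and the $\theta'_l$ *points*. Gap $k$ is the open arc from node $k$ to the next node. It is a 0-gap or a 1-gap according to $\omega_k$.

We have $Q_{jk}\ne0$ exactly when no point other than the $j$th lies on node $k$. With the ordering of Section II-D, the denominator of (8) has the sign of $(-1)^{k-1}n_k$, so it changes sign exactly across 0-gaps. The numerator changes sign once for each point other than the $j$th. This gives the following rule.

*Parity rule:* Two nonzero entries of row $j$ have the same sign exactly when, on an arc joining their nodes, the number of points other than the $j$th has the same parity as the number of 0-gaps.

Take a feasible list. Call a node *kept* if a point lies on it, and *lost* otherwise. Assign one point to each kept node on which it lies, and call the remaining points *free*. There are equally many free points and lost nodes, say $m$. We assume $m\ge1$ and show that the word is unbalanced.

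Every row is nonzero at every lost node. If both arcs between two lost nodes contained points, omitting a point from one arc or from the other would give different parities, contradicting feasibility. Hence all points lie in one component of the circle with the lost nodes removed. The lost nodes are therefore consecutive. The $m-1$ gaps between them contain no points, so they are 1-gaps by the parity rule. If $m=L$, the word has a single run and is unbalanced.

Otherwise, put $s=L-m\ge1$. Number the kept nodes $1,\dots,s$ and the lost nodes $s+1,\dots,L$, and give node $L$ and gap $L$ the additional label 0. All points lie on the arc from node 0 to node $s+1$.

For $1\le k\le s$, let $c_k$ be the number of free points strictly between nodes 0 and $k$. If node $k$ carries no free point, apply the parity rule to the row of its assigned point, on this arc. The arc contains $k-1+c_k$ points and $k-(\omega_0+\dots+\omega_{k-1})$ 0-gaps. Hence

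$$c_k\equiv1+\omega_0+\dots+\omega_{k-1}\pmod2. \tag{10}$$

If node $k$ does carry a free point, increase $c_k$ by one if necessary, so that (10) still holds. In all cases,

$$0\le c_1\le\dots\le c_s\le m.$$

From (10), we get $c_1\ge1-\omega_0$ and $c_{k+1}-c_k\ge\omega_k$. The total number of ones, $\omega_0+\dots+\omega_s+m-1$, is odd. Thus (10) also gives $m-c_s\equiv1+\omega_s \pmod 2$, so $m-c_s\ge1-\omega_s$. Adding these inequalities yields

$$\omega_s+(m-1)+\omega_0\ \ge\ 1+\sum_{k=1}^{s-1}\omega_k. \tag{11}$$

The left side counts a block of consecutive ones, and the sum on the right counts all the other ones. The word is therefore unbalanced, which proves the first assertion.

Conversely, suppose that a run has $r$ ones and that there are $R<r$ other ones. If $r\ge L-1$, put $L$ distinct points in one gap, choosing the 0-gap if there is one. All other gaps are empty 1-gaps, so the list is feasible.

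If $r\le L-2$, let the lost nodes be the $m=r+1$ endpoints of the gaps of the run, and use the numbering above. Then $\omega_0=\omega_s=0$. Place distinct points as follows:

- one on each kept node;
- one in gap 0;
- one in each of the $R$ 1-gaps outside the run;
- the remaining $m-R-1=r-R$ in gap $s$.

Each row has a constant sign on the lost nodes. The row of a free point vanishes on all kept nodes. The row of the point on node $k$ has just one further nonzero entry, at $k$. It has the same sign as the others, because (10) holds by construction. The list is feasible, and remains so when a free point moves slightly. ■

*Lemma 2:* If the word is balanced, then for every $\theta$ the numbers $n_k\sin(\theta_k-\theta)$ include a positive one and a negative one.

*Proof:* Rotate so that $\theta=0$, and restore the conventions of Section II-D. This only permutes the numbers. For $2\le k\le L$, they now have the signs of the $n_k$. If these signs were all equal, only $\omega_1$ and $\omega_L$ could be ones. The word would then have exactly one 1, and would be unbalanced. ■

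### B. Recovery of the Oscillation

Assume condition 3), and let $d=\dim\ker\mathbf M\in\{0,1\}$. Let $U$ be the complex row space of $\mathbf H$, viewed as a space of linear functionals on $\mathbb C^N$. It has dimension $N-d$. Put $U_0=U\cap\bar U$.

If $d=1$, the kernels of $\mathbf H$ and $\bar{\mathbf H}$ are spanned by $(n_k\bar z_k)_k$ and $(n_kz_k)_k$. These vectors are independent, since the phases are distinct. For either value of $d$, it follows that $\mathbf H$ is injective on $\mathbb R^N$ and that $\dim U_0=N-2d\ge2$.

The vectors annihilated by $U_0$ form $\ker\mathbf H+\ker\bar{\mathbf H}$. When $d=1$, the real ones are multiples of vectors $(n_k\sin(\theta_k-\theta))_k$. By Lemma 2,

$$U_0\text{ annihilates no nonzero vector of }\mathbb R^N_+. \tag{12}$$

This is immediate when $d=0$.

*Lemma 3:* Assume R2. Let $\Lambda$ be a space of linear functionals of dimension at least two. Suppose that there are numbers $s_t$ and, for each $\lambda\in\Lambda$, a linear functional $\Phi\lambda$, such that $s_t\lambda(\mathbf a(t))=(\Phi\lambda)(\mathbf a(t))$ for all $t$. Then $\Phi\lambda=c\lambda$ for a single constant $c$.

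*Proof:* For $\lambda,\mu\in\Lambda$, the quadratic polynomial $\lambda\,\Phi\mu-\mu\,\Phi\lambda$ vanishes at every $\mathbf a(t)$. By R2, applied to its real and imaginary parts, it is zero. Taking $\lambda,\mu$ independent shows that $\lambda$ divides $\Phi\lambda$, so $\Phi\lambda=c\lambda$. The same identity then gives $\Phi\mu=c\mu$ for every $\mu$. ■

*Lemma 4:* Assume condition 3), R1, and R2. If $|g_t|=1$ and the vectors $g_t\mathbf H\mathbf a(t)$ span a real space of dimension at most $N$, then $g_t^2$ is constant.

*Proof:* Stack each of these vectors on its conjugate. The matrix with these columns has complex rank at most $N$. Its row space is the sum of

$$\{(g_t\lambda(\mathbf a(t)))_t:\lambda\in U\}\quad\text{and}\quad\{(\bar g_t\mu(\mathbf a(t)))_t:\mu\in\bar U\}.$$

The $\mathbf a(t)$ span $\mathbb R^N$ by R2, so both spaces have dimension $N-d$. Their intersection thus has dimension at least $N-2d$. We obtain a subspace $\Lambda\subseteq U$ of at least that dimension, and a map $\Phi:\Lambda\to\bar U$, with

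$$g_t^2\lambda(\mathbf a(t))=(\Phi\lambda)(\mathbf a(t)).$$

Lemma 3 gives $\Phi\lambda=c\lambda$, and $c\ne0$ because the $\mathbf a(t)$ span. Hence $\Lambda\subseteq U_0$, and equality holds by dimension. By R1 and (12), for each $t$ some $\lambda\in\Lambda$ is nonzero at $\mathbf a(t)$. Therefore $g_t^2=c$. ■

### C. Condition 3) Implies Condition 2)

Let primes denote a second admissible factorization. The vectors $(f_t/f'_t)\mathbf H\mathbf a(t)$ lie in $\mathbf H'\mathbb R^N$. By Lemma 4, after a rotation, $f'_t=\pm f_t$ for each $t$. Both oscillations obey (2), so the sign is constant, and we may take $\mathbf f'=\mathbf f$.

The space $\mathbf H\mathbb R^N$ has real dimension $N$ and is contained in $\mathbf H'\mathbb R^N$, so the two are equal. Thus $\mathbf H'=\mathbf H\mathbf B$ with $\mathbf B$ real and invertible, $\mathbf b_j\in E(\theta'_j)$, and $\mathbf a'(t)=\mathbf B^{-1}\mathbf a(t)$. By R3, $\mathbf B^{-1}\ge0$. It remains to show that the $\mathbf b_j$ are positive multiples of standard basis vectors.

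If $d=0$, this is immediate, because every nonzero $E(\theta)$ is a coordinate axis.

Let $d=1$. For $k\notin J$, let $I_k$ be the set of $j$ with $\theta'_j\equiv\theta_k\pmod\pi$. These sets are disjoint. Only the columns in $I_k$ can have a nonzero $k$th entry, and they lie in the plane $E(\theta_k)$. Hence $|I_k|\in\{1,2\}$.

A nonnegative combination of the $\mathbf b_j$ lies in $\mathbb R^J$ exactly when its part from each $I_k$ lies on the line $\mathbb R\mathbf v(\theta_k)$. If $|I_k|=1$, that part must vanish. If $|I_k|=2$, it ranges over at most one ray, since the cone of two independent vectors contains no line.

Therefore $\mathbf B\mathbb R^N_+\cap\mathbb R^J$ is generated by the columns outside all the $I_k$, together with these rays. The number of generators is at most

$$N-\sum_{k\notin J}|I_k|+\sum_{k\notin J}(|I_k|-1)=L$$

and each is a multiple of some $\mathbf v(\theta)$. This cone contains $\mathbb R^J_+$, so there are exactly $L$ generators, and they are independent. By Lemma 1, they are positive multiples of the $\mathbf e_j$, $j\in J$.

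For $k\notin J$, the vector $\mathbf v(\theta_k)$ has $L>1$ nonzero entries, so it is not such a generator. Thus every $|I_k|$ equals one. After permutation and positive scaling, $\mathbf b_j=\mathbf e_j$ for $j\in J$, and $\mathbf b_k=\alpha_k\mathbf v(\theta_k)+\beta_k\mathbf e_k$ for $k\notin J$.

The expansion $\mathbf e_k=(\mathbf b_k-\alpha_k\mathbf v(\theta_k))/\beta_k$ must have nonnegative coefficients in the basis $(\mathbf b_j)$. Hence $\beta_k>0$ and $\alpha_k\mathbf v(\theta_k)\le\mathbf 0$. On $J$, the vector $\mathbf v(\theta_k)$ is proportional to $(n_j/\sin(\theta_j-\theta_k))_j$, which has both signs by Lemma 2. So $\alpha_k=0$, as required.

### D. Remaining Implications

Condition 2) implies 1), since the vectors $\mathbf e_j$ and $\mathbf e_j+\mathbf e_k$ form a rich record. Now suppose that 3) fails, and fix any admissible $\mathbf A$ and $\mathbf f$. We construct an inequivalent factorization with the same $\mathbf f$.

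If a column of $\mathbf M$ or a row of $\mathbf A$ is zero, the corresponding row or column can be switched between zero and nonzero. We may therefore assume that there is no such column or row.

If two phases coincide modulo $\pi$, arrange that $z_j=z_k$. For $\varepsilon>0$, replace $\mathbf h_j$ by $\mathbf h_j-\varepsilon\mathbf h_k$ and $a_k(t)$ by $a_k(t)+\varepsilon a_j(t)$. The data are unchanged, while the contribution $(f_t\mathbf h_ja_j(t))_t$ of source $j$ takes infinitely many values. Equivalent factorizations have the same $N$ contributions, so some $\varepsilon$ gives an inequivalent one.

Finally, let the phases be distinct. If $\dim\ker\mathbf M=1$, then $L\ge2$ and the word is unbalanced, and we use Lemma 1 and (5). If $\dim\ker\mathbf M\ge2$, we use Theorem 2, whose proof is independent of this one. In either case, we change only the sources in the support of the kernel, and we choose some $\theta'_j$ distinct from all the $\theta_k$. Then $\mathbf h'_j$ is not a positive multiple of any $\mathbf h_k$. Since $\mathbf f'=\mathbf f$, the factorizations are inequivalent. ■

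## Appendix B
## Proof of Theorem 2

Choose independent $\mathbf u,\mathbf w\in\ker\mathbf M$, with all $u_k\ne0$. Define $p_k$ as in (7), with $J=\{1,\dots,N\}$, and put

$$\mathbf v_{\mathbf u}(\theta)=(u_kp_k(\theta))_k,\qquad \mathbf v_{\mathbf w}(\theta)=(w_kp_k(\theta))_k.$$

Both vectors lie in $E(\theta)$. Consider the forms $\alpha=\boldsymbol\ell^T\mathbf v_{\mathbf u}$ and $\beta=\boldsymbol\ell^T\mathbf v_{\mathbf w}$, of degree $N-1$.

We first arrange that they have no common zero on the complex projective line. At $\theta_k$, a common zero requires $\ell_k=0$. At any other point, $\mathbf v_{\mathbf u}$ and $\mathbf v_{\mathbf w}$ are independent, so a common zero imposes two independent linear conditions on $\boldsymbol\ell$. The vectors $\boldsymbol\ell\in\mathbb C^N$ that give a common zero thus form a set of dimension at most $N-1$. The resultant of $\alpha$ and $\beta$ is therefore a nonzero polynomial in $\boldsymbol\ell$. After an arbitrarily small change, $\boldsymbol\ell$ is real and positive, and $\alpha,\beta$ are coprime.

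Following the classical construction of the Bezoutian, define

$$c_k(\theta)=\frac{\beta(\theta)u_k-\alpha(\theta)w_k}{\sin(\theta_k-\theta)}. \tag{13}$$

The numerator vanishes at $\theta_k$, so $c_k$ is a form of degree $N-2$. By (4), $\mathbf c(\theta)\in E(\theta)$. For $\mathbf x\in\mathbb R^N$,

$$\mathbf x^T\mathbf c(\theta)\prod_l\sin(\theta_l-\theta)=\beta\,\mathbf x^T\mathbf v_{\mathbf u}-\alpha\,\mathbf x^T\mathbf v_{\mathbf w}.$$

This vanishes identically for $\mathbf x=\boldsymbol\ell$. Conversely, if it vanishes identically, coprimality gives $\mathbf x^T\mathbf v_{\mathbf u}=\kappa\alpha$ for a constant $\kappa$. Evaluating at each $\theta_k$ gives $\mathbf x=\kappa\boldsymbol\ell$. The values of $\mathbf c$ therefore span $\boldsymbol\ell^\perp$.

By interpolation, any $N-1$ of the vectors $\mathbf c(\theta'_j)$ span all the values of $\mathbf c$, and so form a basis of $\boldsymbol\ell^\perp$. Hence $\sum_j\kappa_j\mathbf c(\theta'_j)=\mathbf 0$ with all $\kappa_j\ne0$. Let $\mathbf C$ have columns $\kappa_j\mathbf c(\theta'_j)$. It has rank $N-1$, with $\mathbf C\mathbf 1=\mathbf 0$ and $\boldsymbol\ell^T\mathbf C=\mathbf 0$. Its adjugate is thus $\tau\mathbf 1\boldsymbol\ell^T$ for some $\tau\ne0$.

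Since $\alpha$ and $\beta$ have no common zero, there are $\mathbf r_j\in E(\theta'_j)$ with $\boldsymbol\ell^T\mathbf r_j=1$. Let $\mathbf R$ have these columns. Then

$$\det(\mathbf C+\varepsilon\mathbf R)=\varepsilon\tau N+O(\varepsilon^2)$$

and consequently

$$N\varepsilon\,(\mathbf C+\varepsilon\mathbf R)^{-1}\longrightarrow\mathbf 1\boldsymbol\ell^T\qquad(\varepsilon\to0). \tag{14}$$

For small $\varepsilon>0$, the matrix $\mathbf B=(\mathbf C+\varepsilon\mathbf R)/(N\varepsilon)$ has columns in the $E(\theta'_j)$. Its inverse $\mathbf W$ is positive, with rows as close to $\boldsymbol\ell^T$ as desired. By (4), $\mathbf H\mathbf B=\mathbf M'\mathbf D_{\mathbf z'}$ with $\mathbf M'$ real.

It remains to make the columns of $\mathbf M'$ nonzero. Every $E(\theta)$ has dimension $d=\dim\ker\mathbf M$. This is clear away from the $\theta_k$. At $\theta_k$, the coordinate $x_k$ is free, and the other coordinates range over a space of dimension $d-1$.

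The real kernel $Z$ of $\mathbf H$ lies in every $E(\theta)$. If $\mathbf m_k\ne\mathbf 0$, then $\mathbf e_k\in E(\theta_k)\setminus Z$, so $\dim Z<d$. An arbitrarily small change of each $\mathbf b_j$ within $E(\theta'_j)$ therefore moves it out of $Z$, and preserves the other properties. ■

## Appendix C
## Proof of Theorem 3

Almost surely, $\mathbf M$ is in general position, so its kernel is a line and $L=N$. Reversing a column reverses the corresponding entry of $\mathbf n$ and preserves the law of $\mathbf M$. The signs of $\mathbf n$, up to a global sign, are therefore uniform. Hence the word is uniform over the $2^{N-1}$ binary strings of length $N$ with an odd number of ones. We count the unbalanced strings.

Those with at most one zero number $1$ if $N$ is odd, and $N$ if $N$ is even.

In any other unbalanced string, the majority run is unique and is flanked by two different zeros. It has $N$ possible starting positions. If there are $R$ ones outside it, its length is $R+1+2j$ for some $j\ge0$. The $R$ ones occupy any of the remaining $N-3-2j-R$ positions. Using $\sum_R\binom{q-R}{R}=F_{q+1}$, the number of these strings is

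$$N\sum_{j\ge0}\sum_{R\ge0}\binom{N-3-2j-R}{R}=N(F_{N-2}+F_{N-4}+\cdots)$$

where only nonnegative upper arguments and positive Fibonacci indices are included.

The sum in parentheses equals $F_{N-1}$ for odd $N$, and $F_{N-1}-1$ for even $N$. The total number of unbalanced strings is thus $NF_{N-1}+\mathbb 1[N\text{ is odd}]$. Theorem 1 now gives (6). ■

## Appendix D
## Proof of Theorem 4

### A. Convergence

Rotate so that $f^\nu_1=f_1$. Consider any subsequence along which $f^\nu_t\to\tilde f_t$ for all $t$, and put $g_t=f_t/\tilde f_t$. Then $\mathbf H^\nu\mathbf a^\nu(t)\to g_t\mathbf H\mathbf a(t)$. Any $N+1$ of these limits are linearly dependent over $\mathbb R$, so Lemma 4 gives $g_t=\pm1$. The limit $\tilde{\mathbf f}$ satisfies (2) with weak inequality, and $\mathbf f$ satisfies it strictly. Hence $g_t=1$ for all $t$. By compactness, along the whole sequence,

$$f^\nu_t\to f_t,\qquad\mathbf H^\nu\mathbf a^\nu(t)\to\mathbf H\mathbf a(t).$$

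Choose $N$ instants at which the $\mathbf a(t)$ form a basis. Define $\mathbf G^\nu\in\mathbb C^{P\times N}$ by $\mathbf G^\nu\mathbf a(t)=\mathbf H^\nu\mathbf a^\nu(t)$ at those instants. Then $\mathbf G^\nu\to\mathbf H$, so $\mathbf G^\nu$ is injective on $\mathbb R^N$ for large $\nu$. Since $\mathbf G^\nu\mathbb R^N\subseteq\mathbf H^\nu\mathbb R^N$, we have $\mathbf H^\nu=\mathbf G^\nu\mathbf B^\nu$ with $\mathbf B^\nu$ real and invertible. Moreover,

$$\mathbf B^\nu\mathbf a^\nu(t)\to\mathbf a(t)\quad\text{for every }t. \tag{15}$$

Scale the sources so that the rows $\mathbf w^\nu_j$ of $\mathbf W^\nu=(\mathbf B^\nu)^{-1}$ have unit norm.

Let $\mathbf v^\nu(\theta)$ be the vector of signed maximal minors of the $P\times(P+1)$ matrix $\mathrm{Im}(e^{-\mathrm i\theta}\mathbf G^\nu)$. Its entries are forms of degree $P$. Their coefficients converge to those of (7), with $\mathbf n$ taken as the vector of signed maximal minors of $\mathbf M$. For large $\nu$, therefore, $\mathbf v^\nu(\theta)$ never vanishes, and it spans the kernel of that matrix.

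Column $j$ of $\mathbf B^\nu$ is thus a nonzero multiple of $\mathbf v^\nu(\theta^\nu_j)$, and the $\theta^\nu_j$ are distinct. The form $\mathbf w^\nu_j\mathbf v^\nu(\theta)$ vanishes at $\theta^\nu_l$ for all $l\ne j$, so it is a multiple of $\prod_{l\ne j}\sin(\theta^\nu_l-\theta)$.

Pass to any subsequence along which $\mathbf w^\nu_j\to\mathbf w_j$ and $\theta^\nu_j\to\theta'_j$ for all $j$. The limiting phases may coincide. Still, $\mathbf w_j\mathbf v(\theta)$ is a multiple of the nonzero form $\prod_{l\ne j}\sin(\theta'_l-\theta)$. Evaluating at the $\theta_k$ shows that $\mathbf w_j$ is a nonzero multiple of row $j$ of (8).

By (15), $\mathbf w_j\mathbf a(t)=\lim a^\nu_j(t)\ge0$, so R3 gives $\mathbf w_j\ge\mathbf 0$. The list $(\theta'_j)$ is therefore feasible. By Lemma 1, which allows repetitions, it is a permutation of the true phases. Every limit point of $\mathbf W^\nu$ is thus a permutation matrix.

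After permuting the sources, $\mathbf W^\nu\to\mathbf I$. Hence $\mathbf H^\nu\to\mathbf H$ and $\mathbf a^\nu(t)\to\mathbf a(t)$. As no $\mathbf h_k$ is zero, suitable signs of the pairs $(\mathbf m^\nu_k,z^\nu_k)$ give $\mathbf M^\nu\to\mathbf M$ and $\mathbf z^\nu\to\mathbf z$. This proves part 1).

### B. Linear Error Bound

Suppose that part 2) fails. Then there are admissible factorizations with $\mathbf Y^\nu\to\mathbf Y$, all of whose equivalents are farther than $\nu\|\mathbf Y^\nu-\mathbf Y\|_F$ from the truth.

Write $f_t=e^{\mathrm i\psi_t}$, and let $t_k$ be an instant at which source $k$ is active alone. By part 1), we may assume that

$$\boldsymbol\xi^\nu=(\mathbf M^\nu,\boldsymbol\theta^\nu,\mathbf A^\nu,\boldsymbol\psi^\nu)\longrightarrow\boldsymbol\xi=(\mathbf M,\boldsymbol\theta,\mathbf A,\boldsymbol\psi)$$

with $\psi^\nu_1=\psi_1$. After a rescaling that tends to the identity, we also have $a^\nu_k(t_k)=a_k(t_k)$.

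Along a subsequence, $(\boldsymbol\xi^\nu-\boldsymbol\xi)/\|\boldsymbol\xi^\nu-\boldsymbol\xi\|$ converges to a unit vector $(\dot{\mathbf M},\dot{\boldsymbol\theta},\dot{\mathbf A},\dot{\boldsymbol\psi})$. Since $\|\mathbf Y^\nu-\mathbf Y\|_F=o(\|\boldsymbol\xi^\nu-\boldsymbol\xi\|)$, differentiating (1) gives

$$\dot{\mathbf H}\mathbf a(t)+\mathbf H\dot{\mathbf a}(t)+\mathrm i\dot\psi_t\mathbf H\mathbf a(t)=\mathbf 0,\qquad\dot{\mathbf h}_k=z_k(\dot{\mathbf m}_k+\mathrm i\dot\theta_k\mathbf m_k). \tag{16}$$

The space $U_0$ is invariant under conjugation, so it has a real basis. Write a real functional $\lambda\in U_0$ as $\boldsymbol\mu^T\mathbf H$. Multiplying (16) by $\boldsymbol\mu^T$ and taking imaginary parts gives

$$\dot\psi_t\,\lambda(\mathbf a(t))=-\mathrm{Im}(\boldsymbol\mu^T\dot{\mathbf H})\,\mathbf a(t).$$

By Lemma 3, R1, and (12), $\dot\psi_t$ is constant. As $\dot\psi_1=0$, it vanishes.

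At $t=t_k$, (16) now reads $\dot{\mathbf h}_k=-\mathbf H\mathbf x$, where $\mathbf x=\dot{\mathbf a}(t_k)/a_k(t_k)$. Here $x_k=0$ by our scaling, and $\mathbf x\ge\mathbf 0$ by admissibility. Multiplying by $\bar z_k$ and taking imaginary parts gives

$$\dot\theta_k\mathbf m_k+\sum_{j\ne k}x_j\sin(\theta_j-\theta_k)\,\mathbf m_j=\mathbf 0.$$

The coefficients of this relation form a vector $c\,\mathbf n$. Hence, for all $j$,

$$c\,n_j\sin(\theta_j-\theta_k)=x_j\sin^2(\theta_j-\theta_k)\ge0.$$

Lemma 2 forces $c=0$. Thus $\mathbf x=\mathbf 0$ and $\dot{\mathbf h}_k=\mathbf 0$ for every $k$, so $\dot{\mathbf M}=\mathbf 0$ and $\dot{\boldsymbol\theta}=\mathbf 0$. Finally, (16) and the injectivity of $\mathbf H$ on $\mathbb R^N$ give $\dot{\mathbf A}=\mathbf 0$. This contradicts the choice of a unit vector. ■
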